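# How weak an edge can one time series reveal? Sharp thresholds for the diffusion graph of a latent SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations (SDEs) are used to learn dependence graphs from noisy time series, but existing guarantees do not say how many observations an edge needs. We determine this number, up to constants, for the edges carried by the diffusion function, given $I$ equally spaced observations of one path on a fixed interval. We assume bounded Lipschitz coefficients, a nondegenerate diagonal diffusion, at most $d$ diffusion parents per variable, and a fixed dimension $D>d$. Each edge is monotone, with slope at least $\theta$ on a fixed cube around the initial state. Under Gaussian or Laplace measurement noise of fixed size, the smallest $\theta$ that permits exact recovery has order

$$I^{-1/4},\qquad I^{-1/4}\sqrt{\log I},\qquad I^{-3/16},\qquad I^{-1/8}/\sqrt{\log I},\qquad I^{-1/8}$$

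for $d\le2$, $d=3$, $d=4$, $d=5$ and $d\ge6$, respectively. The lower bounds hold for every estimator and are governed by the near self-intersections of Brownian motion. We construct an estimator that attains all five rates without knowing the drift or any parent.

## 1 Introduction

In many applications a system can be recorded only once, over a limited period, with an imperfect sensor. The only way to obtain more data is then to sample faster. Wang, Jennings and Gong (2024) analyse this regime for SCOTCH, a structure learning method based on latent SDEs with diagonal diffusion. Their graph records dependence through the diffusion function as well as the drift. Their Theorem 4.3 asserts that it is recovered from one series on a fixed interval as the number of observations grows.

Two issues arise when one tries to make this guarantee quantitative. (i) If the diffusion is bounded below, edges carried only by the drift cannot be recovered consistently, for a classical reason recalled in Section 2. (ii) Edges carried by the diffusion do affect the quadratic variation, but the path visits very little of the state space. Along it, an unknown function of some variables may imitate the effect of another.

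We measure exactly how good this imitation can be. Our contributions, under Assumptions 1–3 below, are as follows.

1. We prove a lower bound on the edge strength needed to recover a diffusion graph of in-degree at most $d<D$. It holds even when the drift is zero and only one edge is in doubt. For $d\ge3$ it excludes the parametric rate, however many bounded derivatives are assumed.
2. We introduce an estimator, REVISIT, that attains the bound for Lipschitz coefficients, logarithms included. It allows unknown nonlinear drifts, cycles and self-loops.
3. Both bounds are uniform in the noise level, down to noiseless data. At a fixed positive noise level, edges of strength $\theta$ need of order $\theta^{-4}$ observations when $d\le2$, $\theta^{-16/3}$ when $d=4$, and $\theta^{-8}$ when $d\ge6$.

## 2 Preliminaries

**Latent SDE.** The state $Z_t\in\mathbb R^D$ and the data $X_1,\dots,X_I$ satisfy

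$$dZ_t=f(Z_t)\,dt+\operatorname{diag}(g(Z_t))\,dW_t,\qquad Z_0=0,\qquad X_n=Z_{n/I}+\nu\epsilon_n .$$

The noise level $\nu\in[0,1]$ is known, and $I\ge4$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

**Assumption 1 (Bounded Lipschitz coefficients).** For a fixed $L\ge2$, the functions $f,g$ are $L$-Lipschitz, $|f|\le L$, and $1/L\le g_j\le L$ for all $j$.

**Assumption 2 (Measurement noise).** The $\epsilon_{n,j}$ are i.i.d. copies of a variable $\epsilon$ and are independent of $W$. The variable $\epsilon$ has mean zero, variance one and finite moments of all orders. Also $H(\epsilon,\epsilon+x)\le C|x|$ for all $x$ and some constant $C$.

Gaussian and Laplace noise both satisfy Assumption 2.

**Diffusion graph.** The graph $G$ contains $i\to j$ if $g_j$ depends on $z_i$. It is the part of SCOTCH's signature graph contributed by the diffusion. Let $Q=[-1,1]^D$.

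**Assumption 3 (In-degree and edge strength).** Every variable has at most $d$ parents in $G$, counting a self-loop. For every edge $i\to j$, either $\partial_ig_j\ge\theta$ a.e. on $Q$, or $\partial_ig_j\le-\theta$ a.e. on $Q$.

We write $\mathcal M(d,\theta)$ for the set of pairs $(f,g)$ satisfying Assumptions 1 and 3.

**Drift edges.** Under Assumption 1, Girsanov's theorem shows that two drifts with the same $g$ give equivalent path laws on $[0,1]$. Their total variation distance is below one, and it bounds the distance between the laws of the data for every $I$. No estimator based on one series can therefore distinguish them consistently. This is why we study $G$.

**Effective sample size.** All rates are expressed through

$$m=\min\{I,\sqrt I/\nu\},$$

with $m=I$ when $\nu=0$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $D$, $L$, the law of $\epsilon$, and the parameters $\alpha,\beta$ in the theorems. They do not depend on $I,\nu,\theta,f$ or $g$.

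## 3 REVISIT: Recovering Volatility Influences from Self-Intersections of a Trajectory

Suppose two candidate parent sets of a variable have some members in common. When those shared variables return close to an earlier value, their unknown effect nearly cancels. The remaining change in volatility then distinguishes the candidates.

### 3.1 Block summaries

Fix a target $j$ and put $v=g_j^2$. Let $b=\max\{1,\lceil\nu\sqrt I\rceil\}$ and $\delta=4b/I\asymp1/m$. *Grid times* are the multiples of $\delta$.

Let $\bar X(t)$ be the mean of the $b$ observations taken in $(t,t+\delta/4]$, and let $\varpi(u)=b^{-1}\sum_{n=1}^b1\{n<Iu\le n+b\}$. At a grid time $t$ we estimate $Z_t$ and $v(Z_t)$ by

$$\hat Z_t=\bar X(t-\delta/4),\qquad \hat V_t=\frac{(\bar X_j(t+\delta/4)-\bar X_j(t))^2-2\nu^2/b}{\int\varpi^2}.$$

We use grid times up to a small constant $t_0\le1/2$, so that the path is likely to stay in $Q/2$.

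### 3.2 Comparing two parent sets

Suppose $d\le5$. A *candidate* is a vector $A\in\{-1,0,1\}^D$ with at most $d$ nonzero entries, listing parents and their signs. Take candidates $A,A'$ with different supports $P,P'$. Then $k=|P\cap P'|\le d-1$. For a state $z$, put

$$y=(z_i)_{i\in P\cap P'},\qquad u=((A_i-A_i')z_i)_{i\in P\triangle P'}.$$

If all entries of $u$ increase while $y$ stays fixed, then $A$ predicts that $v$ does not fall, and $A'$ predicts that it does not rise. We select such moves with the weight

$$w(z,z')=K\Big(\frac{y'-y}{r}\Big)\phi(u'-u),$$

where $K(y)=1\wedge(2-|y|)_+$ and $\phi(u)=(\min_iu_i)_+-(\min_i(-u_i))_+$. When $k=0$ we set $K=1$.

Take $r=m^{-1/3}$ for $k\le2$ and $r=m^{-1/4}$ for $k=3,4$. The minimal lag $\tau_0$ is a small constant for $k\le3$ and $r^{1/10}$ for $k=4$, rounded up to a grid time. Let $\Pi$ be the set of grid pairs $(s,t)$ with $s\ge\tau_0$ and $s+\tau_0\le t\le t_0$. Our statistic is

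$$T(A,A')=\frac{\delta^2}{\Lambda_k(r)}\sum_{(s,t)\in\Pi}w(\hat Z_s,\hat Z_t)(\hat V_t-\hat V_s),$$

with the normalisation $\Lambda_k$ defined in (1) below. Since $\phi$ is odd, $T(A',A)=-T(A,A')$.

Given a threshold $\lambda>0$, we say that $A$ *beats* $A'$ in either of two cases:

- $P\not\subset P'$ and $T(A,A')\ge\lambda$;
- $P\subset P'$ and $T(A,A')>-\lambda$.

### 3.3 Large in-degree

For $d\ge6$, returns are too rare to improve the rate, and we use the covariation of state and volatility. Let $\Delta=\delta\lceil\delta^{-1/2}\rceil\asymp m^{-1/2}$. Let $\bar V_a$ be the mean of $\hat V_t$ over grid times in $[a,a+\Delta)$. Summing over $a=0,3\Delta,6\Delta,\dots$ with $a+3\Delta\le t_0$, define

$$T_{ij}=\sum_a(\hat Z_{a+2\Delta,i}-\hat Z_{a+\Delta,i})(\bar V_{a+2\Delta}-\bar V_a).$$

> **Algorithm 1 (REVISIT).** For each target $j$:
> 1. Compute $\hat Z_t$ and $\hat V_t$.
> 2. If $d\le5$, find a candidate that beats every candidate with a different support, and return its support. Return the empty set if there is none.
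> 3. If $d\ge6$, return $\{i:|T_{ij}|\ge\lambda\}$.

## 4 Theoretical considerations

We answer two questions: which edges are too weak for any method, and whether all stronger edges can be found. The proofs are in the appendices. Both answers involve the following integrals, for $0<r\le1$:

$$\Gamma_k(r)=\int_0^1\Big(1\wedge\frac r{\sqrt t}\Big)^kdt,\qquad \Lambda_k(r)=\int_0^1t\Big(1\wedge\frac r{\sqrt t}\Big)^kdt,\qquad \ell_k=\frac{\Lambda_k}{\Gamma_k}.\tag{1}$$

Define

$$\theta_d^*=\big(m\,\ell_{d-1}(m^{-1/4})\big)^{-1/2}.$$

Its order is as follows. The last two columns are for fixed $\nu>0$.

| $d$ | $\theta_d^*$ | In terms of $I$ | $I$ at which $\theta_d^*\asymp\theta$ |
|---|---|---|---|
| $1,2$ | $m^{-1/2}$ | $I^{-1/4}$ | $\theta^{-4}$ |
| $3$ | $m^{-1/2}\sqrt{\log m}$ | $I^{-1/4}\sqrt{\log I}$ | $\theta^{-4}\log^2(1/\theta)$ |
| $4$ | $m^{-3/8}$ | $I^{-3/16}$ | $\theta^{-16/3}$ |
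| $5$ | $m^{-1/4}/\sqrt{\log m}$ | $I^{-1/8}/\sqrt{\log I}$ | $\theta^{-8}/\log^4(1/\theta)$ |
| $\ge6$ | $m^{-1/4}$ | $I^{-1/8}$ | $\theta^{-8}$ |

### 4.1 Lower bound

**Theorem 1 (Undetectable edges).** *Suppose Assumption 2 holds. Let $1\le d<D$, let $\beta\ge1$ be an integer, and let $\alpha\in(0,1/2)$. There is $c>0$ such that, whenever*

$$0<\theta\le c\,\big(m\,\ell_{d-1}(m^{-1/(2\beta+2)})\big)^{-1/2},$$

*every estimator $\hat G$ satisfies*

$$\sup_{\mathcal M(d,\theta)}\mathbb P(\hat G\ne G)\ge\tfrac12-\alpha .$$

*The supremum may be restricted to models in which $f=0$, the partial derivatives of $g$ up to order $\beta$ are bounded by $L$, and $G$ is one of two fixed graphs differing in one edge.*

For $\beta=1$ the condition is $\theta\le c\theta_d^*$. Because $f=0$, the bound also applies to the full signature graph, and hence to any estimate derived from SCOTCH's posterior.

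The quantity $\ell_k(r)$ has a direct meaning. Up to a constant, it bounds the expected time since a Brownian motion $Y$ in $\mathbb R^k$ first came within $r$ of its present position. An independent Brownian motion $U$ moves by about $\sqrt{\ell_k(r)}$ in that time. Thus a function of $Y$ with resolution $r$ can reproduce $U$ along the path with squared error of order $\ell_k(r)$.

That function depends on the path, whereas a model must be chosen in advance. We bridge this gap with a prior that barely changes when the path-dependent function is added to it.

### 4.2 Matching upper bound

**Theorem 2 (Exact recovery).** *Suppose Assumption 2 holds. Let $1\le d\le D$ and $\alpha\in(0,1)$. There are constants $C,m_0$ and tuning parameters as in Section 3, with $\lambda\asymp\theta_d^*$, for which REVISIT satisfies*

$$\sup_{\mathcal M(d,\theta)}\mathbb P(\hat G\ne G)\le\alpha\qquad\text{whenever }m\ge m_0\text{ and }\theta\ge C\theta_d^* .$$

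For $d<D$, the two theorems identify $\theta_d^*$ as the minimax threshold. In particular, learning the entire graph costs only a constant factor more than deciding one edge when all the others are known.

## 5 Related work

**Structure learning in continuous time.** Signature graphs of SDEs appear in Hansen and Sokol (2014). Our model, and the question of recovery from one series on a fixed interval, come from Wang, Jennings and Gong (2024), who give no rates. Bento, Ibrahimi and Montanari (2011) bound from below the time horizon needed to learn a drift graph.

**Inference for volatility.** Gloter and Jacod (2001) established the parametric rate $I^{-1/4}$ under noise, which is the lower bound in our first row. The effective sample size $\sqrt I$ also appears in Munk and Schmidt-Hieber (2010) and Reiß (2011). Our block summaries use the pre-averaging idea of Jacod et al. (2009).

The statistic of Section 3.3 is a version of the leverage estimator of Wang and Mykland (2014), whose rates $I^{-1/4}$ without noise and $I^{-1/8}$ with noise are known. We include its analysis because we need uniformity over Lipschitz functions.

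The closest testing result is that of Bull (2017). For a parametric null, he detects departures in a fixed direction at rate $m^{-1/2}$, and general semimartingale departures at rate $m^{-1/4}$, up to logarithms and with lower bounds. Our null is nonparametric, and Theorem 1 shows that even a fixed direction then becomes harder as $d$ grows. Ribordy (2026) uses hitting probabilities of small balls to prove lower bounds for estimating a diffusion coefficient from several paths. To our knowledge, the dependence on in-degree and the three intermediate rates are new.

**Partially linear models and intersections.** Removing a nuisance function by differencing at nearby covariates is an established idea (Yatchew, 1997). Chen, Gao and Li (2012) study partially linear models with recurrent nonstationary regressors. The critical role of dimension four for self-intersections is classical (Dvoretzky, Erdős and Kakutani, 1950; Lawler, 1991), as is the occupation argument in Lemma B.2. We also use lower bounds from two mixtures (Tsybakov, 2009) and selection by pairwise tests (Birgé, 1983).

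## 6 Conclusion

For monotone edges and bounded, nondegenerate Lipschitz models, we have found the minimax edge strength for recovering a diffusion graph of in-degree $d<D$ from one noisy series. It passes through five regimes as $d$ increases.

There are three limitations. First, we treat one equally spaced series and do not track how the constants depend on $D$. Second, for $\beta\ge2$ and $d\ge4$ we do not prove that Theorem 1 is sharp. Third, for $d=D$ we only place the threshold between $\theta^*_{D-1}$ and $\theta^*_D$, which have the same order when $D=2$ or $D\ge7$.

## References

- J. Bento, M. Ibrahimi and A. Montanari. Information theoretic limits on learning stochastic differential equations. arXiv:1103.1689, 2011.
- L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 1983.
- A. D. Bull. Semimartingale detection and goodness-of-fit tests. *Ann. Statist.* 45, 2017.
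- J. Chen, J. Gao and D. Li. Estimation in semi-parametric regression with non-stationary regressors. *Bernoulli* 18, 2012.
- A. Dvoretzky, P. Erdős and S. Kakutani. Double points of paths of Brownian motion in $n$-space. *Acta Sci. Math. Szeged* 12, 1950.
- A. Gloter and J. Jacod. Diffusions with measurement errors I, II. *ESAIM Probab. Stat.* 5, 2001.
- N. Hansen and A. Sokol. Causal interpretation of stochastic differential equations. *Electron. J. Probab.* 19, 2014.
- J. Jacod, Y. Li, P. Mykland, M. Podolskij and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.* 119, 2009.
- G. Lawler. *Intersections of Random Walks*. Birkhäuser, 1991.
- S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. *J. Differential Equations* 272, 2021. arXiv:2006.07158.
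- A. Munk and J. Schmidt-Hieber. Lower bounds for volatility estimation in microstructure noise models. *IMS Collections* 6, 2010.
- M. Reiß. Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.* 39, 2011.
- M. Ribordy. Minimax estimation of the diffusion coefficient of a multidimensional stochastic process via neural networks. arXiv:2612.43998, 2026.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- B. Wang, J. Jennings and W. Gong. Neural structure learning with stochastic differential equations. *ICLR*, 2024. arXiv:2311.03309.
- C. D. Wang and P. Mykland. The estimation of leverage effect with high-frequency data. *J. Amer. Statist. Assoc.* 109, 2014.
- A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters* 57, 1997.

## A Basic facts

Splitting the integrals (1) at $t=r^2$ gives these orders.

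| $k$ | $0$ | $1$ | $2$ | $3$ | $4$ | $\ge5$ |
|---|---|---|---|---|---|---|
| $\Gamma_k(r)$ | $1$ | $r$ | $r^2\log(e/r)$ | $r^2$ | $r^2$ | $r^2$ |
| $\Lambda_k(r)$ | $1$ | $r$ | $r^2$ | $r^3$ | $r^4\log(e/r)$ | $r^4$ |

Consequently $m^{-1/2}\lesssim\theta^*_{k+1}\lesssim\theta_d^*$ for $k<d$, and

$$\ell_k(\rho)/\rho^2\lesssim\ell_k(r)/r^2\qquad(r\le\rho\le1).\tag{2}$$

The distance $H$ bounds total variation and does not increase under Markov kernels. Its square is jointly convex and subadditive over products.

## B Proof of the lower bound

### B.1 Information in noisy observations

For a deterministic $\sigma:[0,1]\to[1/2,2]$, let $P_\sigma$ be the law of the scalar observations $\big(\int_0^{n/I}\sigma\,dW+\nu\epsilon_n\big)_{n\le I}$.

**Lemma B.1 (Effective sample size).** $H^2(P_\sigma,P_{\sigma'})\lesssim m\int_0^1(\sigma-\sigma')^2$.

*Proof.* Partition $[0,1]$ into blocks of $b$ sampling intervals, merging any remainder into the last block. Each block $B$ has length $|B|\ge1/m$. Put $e_B^2=|B|^{-1}\int_B(\sigma-\sigma')^2$.

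Add the exact block increments to the data. They are independent centred Gaussians, and the ratio of their variances under the two laws is $1+O(e_B)$. Their squared Hellinger distance is therefore $\lesssim\sum_Be_B^2\le m\int(\sigma-\sigma')^2$. If $b=1$, this finishes the proof.

Otherwise $b\le2\nu\sqrt I$ and $m=\sqrt I/\nu$. Given its increment $x$ on $B=[a,a']$, the latent path minus its value at $a$ has the law of

$$c(t)x+\int_a^t\sigma\,dW-c(t)\int_B\sigma\,dW,\qquad c(t)=\frac{\int_a^t\sigma^2}{\int_B\sigma^2}.$$

Couple the conditional paths for $\sigma$ and $\sigma'$ through the same $x$ and $W$. The two functions $c$ differ by $O(e_B)$, so the paths differ in mean square by $O((x^2+|B|)e_B^2)$.

Now use Assumption 2, subadditivity and convexity, and average over the increments. The conditional laws of the data have mean squared Hellinger distance

$$\lesssim\sum_B\frac b{\nu^2}|B|e_B^2\lesssim m\int(\sigma-\sigma')^2 .$$

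The triangle inequality combines the two bounds. ∎

### B.2 Imitating one Brownian motion by a function of another

Let $U$ and $Y$ be independent standard Brownian motions in $\mathbb R$ and $\mathbb R^k$, where $k\ge1$. Put $\chi(u)=2\sin u$, so that $\chi'\ge1$ on $[-1,1]$.

Let $\psi$ be the $k$-fold tensor product of the cardinal B-spline of order $\beta+2$. It is nonnegative, compactly supported and $C^\beta$. For $\rho_n=2^{-n}$ and $c\in\mathbb Z^k$, set $\psi_{n,c}(y)=\psi(y/\rho_n-c)$. We have $\sum_c\psi_{n,c}=1$ and the two-scale relation

$$\psi_{n-1,c'}=\sum_c\pi_{c,c'}\psi_{n,c},\qquad\pi_{c,c'}=\prod_{a=1}^k2^{-\beta-1}\binom{\beta+2}{c_a-2c'_a}.$$

Here $\sum_{c'}\pi_{c,c'}=1$ and $\sum_c\pi_{c,c'}=2^k$. Let $\tau_{n,c}$ be the first time $Y$ is in the support of $\psi_{n,c}$. If $\pi_{c,c'}>0$, the supports are nested, so $\tau_{n-1,c'}\le\tau_{n,c}$.

**Lemma B.2 (Visits to small sets).** *Let $F$ be a closed set of diameter $O(\rho)$, with $\rho\le1$. From any starting point, the last time in $[0,1]$ at which $Y\in F$ has expectation $\lesssim\ell_k(\rho)$. This time is taken to be zero if there is no visit. Moreover, $\sum_c\mathbb P(\tau_{n,c}\le1)\lesssim\rho_n^{-2}$.*

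*Proof.* Let $F^+$ be the $\rho$-neighbourhood of $F$. Starting in $F$, the expected time spent in $F^+$ during one time unit is $\gtrsim\Gamma_k(\rho)$. By the strong Markov property,

$$\mathbb P(Y\text{ visits }F\text{ during }[s,1])\lesssim\frac1{\Gamma_k(\rho)}\int_s^2\mathbb P(Y_t\in F^+)\,dt .$$

For the first claim, use $\mathbb P(Y_t\in F^+)\lesssim(1\wedge\rho/\sqrt t)^k$ and integrate over $s$. For the second, take $s=0$ and sum over the supports at level $n$. Their neighbourhoods have bounded overlap, and $\Gamma_k(\rho)\ge\rho^2$. ∎

**Lemma B.3 (Imitation).** *Let $r=2^{-N}$. There are coefficients $x_{n,c}$, $0\le n\le N$, depending on the paths $(U,Y)$ and with only finitely many nonzero, such that $\tilde\chi_t=\sum_{n,c}x_{n,c}\psi_{n,c}(Y_t)$ satisfies*

$$|\tilde\chi_t|\le2,\qquad\mathbb E(\chi(U_t)-\tilde\chi_t)^2\lesssim\ell_k(r)\qquad(t\le1).$$

*For every $n$ we also have $\mathbb E\sum_cx_{n,c}^2\lesssim\ell_k(r)/r^2$.*

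*Proof.* If $\tau_{n,c}>1$, put $u_{n,c}=x_{n,c}=0$. Otherwise put $u_{n,c}=\chi(U_{\tau_{n,c}})$ and

$$x_{0,c}=u_{0,c},\qquad x_{n,c}=u_{n,c}-\sum_{c'}\pi_{c,c'}u_{n-1,c'}\quad(n\ge1).$$

Unvisited supports contribute nothing at $Y_t$. The two-scale relation therefore makes the sum telescope:

$$\tilde\chi_t=\sum_cu_{N,c}\psi_{N,c}(Y_t).$$

This is a convex combination, so $|\tilde\chi_t|\le2$. By independence,

$$\mathbb E[(\chi(U_t)-\tilde\chi_t)^2\mid Y]\le4\sum_c\psi_{N,c}(Y_t)(t-\tau_{N,c}).$$

For each nonzero term, the reversed Brownian motion $(Y_{t-s}-Y_t)_{s\le t}$ is within $O(r)$ of zero at time $t-\tau_{N,c}$. Lemma B.2 gives the error bound.

Similarly, for $n\ge1$,

$$\mathbb E[x_{n,c}^2\mid Y]\le4\sum_{c'}\pi_{c,c'}(\tau_{n,c}-\tau_{n-1,c'})1\{\tau_{n,c}\le1\}.$$

Restart $Y$ at $\tau_{n-1,c'}$ and apply both parts of Lemma B.2:

$$\mathbb E\sum_cx_{n,c}^2\lesssim\ell_k(\rho_n)\sum_{c'}\mathbb P(\tau_{n-1,c'}\le1)\lesssim\ell_k(\rho_n)/\rho_n^2 .$$

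At level zero the expectation is $O(1)$. Inequality (2) completes the proof. ∎

### B.3 Proof of Theorem 1

**The two families.** Put $k=d-1$, $y=(z_1,\dots,z_k)$ and $u=z_{k+1}$. Choose $r=2^{-N}\asymp m^{-1/(2\beta+2)}$.

Let $\omega_{n,c}$ be independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. The square root of this density has a square-integrable weak derivative on $\mathbb R$. Hence shifting a coefficient by $x$ changes its law by $O(|x|)$ in Hellinger distance. Define

$$h_\omega=\sum_{n=0}^Na_n\sum_c\omega_{n,c}\psi_{n,c},\qquad a_n=\kappa r^\beta(\rho_n/r)^{1/2},$$

with $h_\omega=0$ if $k=0$. This function and its derivatives up to order $\beta$ are bounded by

$$C\sum_na_n\rho_n^{-\beta}=C\kappa\sum_n(r/\rho_n)^{\beta-1/2}\le C'\kappa .$$

Let $\kappa_0=1/(16D)$ and fix $\kappa$ so that $C'\kappa\le\kappa_0/2$. The rate in the theorem is bounded, so a small $c$ ensures $\theta\le\kappa_0/2$.

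For $\iota\in\{0,1\}$, take $f=0$, $g_1=\dots=g_{D-1}=1$, and

$$g_D(z)=1+\kappa_0\sum_{a=1}^k\chi(y_a)+h_\omega(y)+\iota\,\theta\chi(u).$$

Then $|g_D-1|\le1/8$, and its partial derivatives of orders $1$ to $\beta$ are at most $3\kappa_0$ in absolute value. On $Q$ we have $\partial_{y_a}g_D\ge\kappa_0/2\ge\theta$ and $\partial_ug_D\ge\iota\theta$. All these models thus lie in $\mathcal M(d,\theta)$. Their graph depends only on $\iota$, which decides the edge $k+1\to D$.

**Distance between the mixtures.** Let $\bar P_\iota$ be the law of the data, averaged over $\omega$. Reveal the complete paths of the first $D-1$ coordinates. These include $Y$ and $U$, because $d<D$. Their law does not depend on $(\iota,\omega)$, and their noisy observations add no information.

Given these paths, the last coordinate's data have law $P_{\sigma_\omega+\iota\theta\chi(U)}$, where $\sigma_\omega(t)$ is the volatility for $\iota=0$. If $k=0$, Lemma B.1 directly gives $H^2(\bar P_0,\bar P_1)\lesssim m\theta^2$.

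For $k\ge1$, compare both conditional mixtures with $\mathbb E_\omega P_{\sigma_\omega+\theta\tilde\chi}$. All volatilities involved lie in $[1/2,2]$. Lemma B.1 and convexity give

$$H^2\big(\mathbb E_\omega P_{\sigma_\omega+\theta\chi(U)},\ \mathbb E_\omega P_{\sigma_\omega+\theta\tilde\chi}\big)\lesssim m\theta^2\int_0^1(\chi(U_t)-\tilde\chi_t)^2dt .$$

Next, $\sigma_\omega+\theta\tilde\chi=\sigma_{\omega'}$, where $\omega'_{n,c}=\omega_{n,c}+\theta x_{n,c}/a_n$. Given the revealed paths, this is a deterministic shift of finitely many coefficients. Therefore

$$H^2\big(\mathbb E_\omega P_{\sigma_\omega+\theta\tilde\chi},\ \mathbb E_\omega P_{\sigma_\omega}\big)\le H^2(\omega',\omega)\lesssim\theta^2\sum_{n,c}x_{n,c}^2/a_n^2 .$$

Average over the paths, using Lemma B.3 and $\sum_na_n^{-2}\lesssim r^{-2\beta}$:

$$H^2(\bar P_0,\bar P_1)\lesssim\theta^2\ell_k(r)\,(m+r^{-2\beta-2})\lesssim\theta^2m\,\ell_k(r)\lesssim c^2 .$$

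Every estimator errs with probability at least $(1-H(\bar P_0,\bar P_1))/2$ under one of the mixtures. Taking $c$ small proves the theorem. ∎

## C Proof of the upper bound

Let $\mathcal F_t$ be generated by $W$ and the measurement noise up to time $t$. Fix a small $\alpha'>0$. By Doob's inequality, we can choose $t_0$ so that $Z$ stays in $Q/2$ on $[0,t_0]$ with probability at least $1-\alpha'$. Throughout, $m$ exceeds a sufficiently large constant.

### C.1 Densities and block summaries

Write $q_t(z)=t^{-D/2}e^{-c|z|^2/t}$, where $c>0$ may decrease from line to line. We use Theorem 1.2(i)–(ii) of Menozzi, Pesce and Zhang (2021) in the case of bounded drift. Under Assumption 1, it gives a transition density, continuous in $(x,z)$, such that for $t\le1$,

$$t^{-D/2}e^{-C|z-x|^2/t}\lesssim p_t(x,z)\lesssim q_t(z-x),\qquad|\nabla_xp_t(x,z)|\lesssim t^{-1/2}q_t(z-x).\tag{3}$$

**Lemma C.1 (Differences of the density).** *Let $r\le\sqrt t$, and consider finite differences with steps of size $O(r)$. A difference of $p_t(x,z)$ in either argument is $\lesssim(r/\sqrt t)^{3/4}q_t(z-x)$. A mixed difference in both arguments is $\lesssim(r/\sqrt t)^{3/2}q_t(z-x)$.*

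*Proof.* The claim for $x$ follows from (3). For $z$, let $n_s^z$ be the centred Gaussian density with covariance $s\operatorname{diag}(g(z)^2)$. Itô's formula gives the standard parametrix identity

$$p_t(x,z)=n_t^z(z-x)+\int_0^t\!\!\int p_{t-s}(x,x')\Psi_s(x',z)\,dx'\,ds,$$

where

$$\Psi_s(x',z)=\sum_i\Big[\tfrac12\big(g_i(x')^2-g_i(z)^2\big)\partial_{x'_i}^2+f_i(x')\partial_{x'_i}\Big]n_s^z(z-x').$$

The first term has $z$-gradient $\lesssim t^{-1/2}q_t$. Assumption 1 gives $|\Psi_s|\lesssim s^{-1/2}q_s$ and $|\nabla_z\Psi_s|\lesssim s^{-1}q_s$ a.e. Interpolating,

$$|\Psi_s(x',z)-\Psi_s(x',z')|\lesssim|z-z'|^{3/4}s^{-7/8}\big(q_s(z-x')+q_s(z'-x')\big).$$

Since $s^{-7/8}$ is integrable, (3) yields the claim for $z$. For the mixed difference, write $p_t(x,z)=\int p_{t/2}(x,x')p_{t/2}(x',z)\,dx'$ and apply one bound to each factor. ∎

**Lemma C.2 (Block summaries).** *For every fixed $p\ge2$, $\|\hat Z_t-Z_t\|_p\lesssim\sqrt\delta$. The variable $\xi_t=\hat V_t-\mathbb E[\hat V_t\mid\mathcal F_t]$ is $\mathcal F_{t+\delta/2}$-measurable, and*

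$$|\hat V_t-v(Z_t)-\xi_t|\lesssim\sqrt\delta,\qquad\mathbb E[|\xi_t|^p\mid\mathcal F_t]\lesssim1 .$$

*Proof.* An average of $b$ measurement errors has $L^p$ norm $\lesssim\nu/\sqrt b\le\sqrt\delta$. Latent increments within a block are also $O(\sqrt\delta)$ in $L^p$. This proves the first claim.

The difference of averages in $\hat V_t$ is $\int\varpi(u)\,dZ_{t+u,j}$ plus independent centred noise of variance $2\nu^2/b$. By the Burkholder–Davis–Gundy inequality, the integral equals $g_j(Z_t)\int\varpi(u)\,dW_{t+u,j}$ up to a conditional $L^p$ error $O(\delta)$. Also $\delta/8\le\int\varpi^2\le\delta/4$. Squaring and taking conditional moments proves the rest. ∎

### C.2 Comparing the true candidate with a rival

Let $A$ be the true candidate for $j$, and let $A'$ have a different support. Use the notation of Section 3.2, with $U_t,Y_t$ the corresponding parts of $Z_t$. Abbreviate $\Gamma=\Gamma_k(r)$ and $\Lambda=\Lambda_k(r)$. For large $m$,

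$$\delta\le r^2\le\tau_0,\qquad\delta\Gamma/\Lambda\asymp(\theta^*_{k+1})^2 .$$

By (3), the joint law of $Z$ at up to four times is bounded by a constant times that of a Brownian motion with a suitable constant variance. The same holds conditionally on the past. We call this *Gaussian domination*. For the dominating Brownian motion, $U$ and $Y$ are independent.

Consider two intervals $[s_1,t_1]$ and $[s_2,t_2]$, of lengths $\tau_1\le\tau_2$, and put $x=|s_1-s_2|+|t_1-t_2|$. The part of the second interval outside the first has length at least $(x\wedge\tau_1)/2$. Hence, for the dominating motion,

$$\mathbb P\big(|Y_{t_i}-Y_{s_i}|\le3r,\ i=1,2\big)\lesssim\Big(\frac r{\sqrt{\tau_1}}\Big)^k\Big(1\wedge\frac r{\sqrt{x\wedge\tau_1}}\Big)^k.\tag{4}$$

We first show that there are enough informative returns.

**Lemma C.3 (Signal).** *If the constant $\tau_0$ for $k\le3$ is small enough, then with probability at least $1-\alpha'$,*

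$$R:=\delta^2\sum_\Pi1\{|Y_t-Y_s|\le r/2\}\,\phi(U_t-U_s)^2\gtrsim\Lambda .$$

*Proof.* For a grid length $\tau\in[\tau_0,t_0/8]$, take $n=\lfloor t_0/(4\tau)\rfloor$ consecutive windows $[a,a+4\tau]$. Let $R_a$ be the part of $R$ with $s-a\in[\tau,2\tau)$ and $t-s\in[\tau,2\tau)$. The lower bound in (3) gives

$$\mathbb E[R_a\mid\mathcal F_a]\gtrsim\mu_\tau:=\tau^3(r/\sqrt\tau)^k .$$

Gaussian domination and (4) give

$$\mathbb E[R_a^2\mid\mathcal F_a]\lesssim\tau^4\Big(\frac r{\sqrt\tau}\Big)^k\int_0^{3\tau}x\Big(1\wedge\frac r{\sqrt x}\Big)^kdx\lesssim\vartheta\mu_\tau^2 ,$$

where $\vartheta=1$ for $k\le3$ and $\vartheta=\log(e/r)$ for $k=4$. These constants do not depend on $\tau$ or $\tau_0$.

Apply Chebyshev's inequality to the martingale differences $R_a-\mathbb E[R_a\mid\mathcal F_a]$. Outside an event of probability $O(\vartheta\tau/t_0)$,

$$\sum_aR_a\gtrsim n\mu_\tau\gtrsim t_0\tau^{2-k/2}r^k .$$

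For $k\le3$, take $\tau=\tau_0$ small. For $k=4$, take all $\tau=2^i\tau_0\le\sqrt{\tau_0}$. These $\asymp\log(1/r)$ scales use disjoint sets of pairs, and each contributes $\gtrsim r^4$. Their total failure probability is $O(\sqrt{\tau_0}\log(e/r))=o(1)$. ∎

From now on, $\tau_0$ is fixed in this way when $k\le3$. Define the envelope

$$e_{st}=1\{|Y_t-Y_s|\le3r\}\big(|U_t-U_s|+\sqrt{t-s}\big).$$

For two pairs in $\Pi$, in either order, keep the notation $\tau_1,\tau_2,x$. Let $\rho$ be the minimum of $\tau_0$ and the distances between an endpoint of one pair and an endpoint of the other. By (4), the dominating motion satisfies $\mathbb E[e_{s_1t_1}e_{s_2t_2}]\lesssim B$, where

$$B=\begin{cases}\tau_1(r/\sqrt{\tau_1})^k(1\wedge r/\sqrt x)^k,&x\le\tau_0/2,\\ r^{2k}\tau_0^{-k},&x>\tau_0/2.\end{cases}$$

In the first case we used $\tau_1\asymp\tau_2$.

**Lemma C.4 (Sums over two pairs).** *For fixed $0\le\gamma<1$, let $J_\gamma=\int_0^1x^{1-\gamma}(1\wedge r/\sqrt x)^kdx$. Then*

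$$\delta^4\sum_{\Pi^2}B\,(\rho\vee\delta)^{-\gamma}\lesssim\Lambda J_\gamma+r^{2k}\tau_0^{-k-1},\qquad\delta^4\sum_{s_1=s_2\text{ or }t_1=t_2}B\lesssim\delta\Lambda\Gamma .$$

*Proof.* If $x\le\tau_0/2$, then $\rho=|s_1-s_2|\wedge|t_1-t_2|$. Summing over the smaller of these distances and then the larger gives $O(J_\gamma)$. Summing over the first pair gives $O(\Lambda)$. For $x>\tau_0/2$, use $\delta^4\sum(\rho\vee\delta)^{-\gamma}\lesssim\tau_0^{-1}$.

With one common endpoint, the same calculation gives $O(\delta\Lambda\Gamma+\delta r^{2k}\tau_0^{-k})$. Finally, Appendix A and the choice of $\tau_0$ give

$$r^{2k}\tau_0^{-k-2}\lesssim\Lambda\Gamma,\tag{5}$$

which absorbs the last term. ∎

Since $A$ is true, $v$ is a function of $(u,y)$. Write $v(z')-v(z)=v^U(z,z')+v^Y(z,z')$, where

$$2v^U=v(u',y)-v(u,y)+v(u',y')-v(u,y'),$$
$$2v^Y=v(u,y')-v(u,y)+v(u',y')-v(u',y).$$

The term $v^Y$ can be of order $r$ on the selected pairs, which exceeds the signal $\theta$. The next lemma shows that it cancels in the sum.

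**Lemma C.5 (Cancellation of the shared parents).** *The sum $S=\delta^2\sum_\Pi(wv^Y)(Z_s,Z_t)$ satisfies $\|S\|_2\lesssim\Lambda\theta^*_{k+1}$.*

*Proof.* Put $\Phi_i=(wv^Y)(Z_{s_i},Z_{t_i})$, so that $|\Phi_i|\lesssim re_{s_it_i}$. We claim that

$$|\mathbb E\,\Phi_1\Phi_2|\lesssim r^{7/2}(\rho\vee\delta)^{-3/4}B.\tag{6}$$

For $\rho<r^2$, this follows from Gaussian domination.

Otherwise the four times and time zero are separated by at least $\rho\ge r^2$. Let $p$ be the joint density of the four states. Let $\Sigma_i$ exchange the $y$-components of the two states in pair $i$. This map preserves Lebesgue measure, changes the sign of $\Phi_i$, and leaves the other factor unchanged. Thus

$$\mathbb E\,\Phi_1\Phi_2=\frac14\int\Phi_1\Phi_2\,\big(p-p\circ\Sigma_1-p\circ\Sigma_2+p\circ\Sigma_1\Sigma_2\big).$$

On the support of $\Phi_1\Phi_2$, each exchange moves two states by at most $2r$. The bracket is therefore a sum of four mixed differences of $p$, each in two distinct states.

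Now $p$ is a product of four transition densities. In the product rule for differences, each factor receives at most one difference in each argument. Lemma C.1 bounds the bracket by a constant times $(r/\sqrt\rho)^{3/2}$ times the product of the Gaussian envelopes. This proves (6).

Lemma C.4 now gives

$$\mathbb ES^2\lesssim r^{7/2}\big(\Lambda J_{3/4}+r^{2k}\tau_0^{-k-1}\big).$$

We have $J_{3/4}\lesssim r^k$ for $k\le2$, and $J_{3/4}\lesssim r^{5/2}$ for $k=3,4$. Hence

$$\frac{\mathbb ES^2}{\Lambda^2}\lesssim\begin{cases}r^{7/2}=m^{-7/6},&k\le2,\\ r^3=m^{-3/4},&k=3,\\ r^2/\log(e/r)+r^3,&k=4.\end{cases}$$

Each bound is $\lesssim(\theta^*_{k+1})^2$. ∎

It remains to control the estimation errors. Set $Z^\circ_t=\hat Z_t$ if $|\hat Z_t-Z_t|\le r/4$, and $Z_t^\circ=Z_t$ otherwise. Since $\sqrt\delta/r\lesssim m^{-1/6}$, Lemma C.2 with $p>6$ shows that $Z^\circ=\hat Z$ at all grid times in $(0,t_0]$ with probability $1-o(1)$.

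Put $\eta_t=|Z_t^\circ-Z_t|$ and $w^\circ_{st}=w(Z_s^\circ,Z_t^\circ)$. Then

$$|w^\circ_{st}|\lesssim e_{st},\qquad|w^\circ_{st}-w(Z_s,Z_t)|\lesssim e_{st}(\eta_s+\eta_t)/r.\tag{7}$$

The error $\xi_s$ is multiplied by a weight that depends on the future, so we need to quantify its influence on later states.

**Lemma C.6 (Weighted transitions).** *For grid times $s<t$, consider the signed measure $\mathbb E[\zeta\,1\{(Z_t,Z_t^\circ)\in\cdot\}\mid\mathcal F_s]$, with $\zeta\in\{1,\xi_s^2,\eta_t,\xi_s\}$. It depends on the past only through $Z_s$. The first marginal of its total variation has density $\lesssim c_\zeta\,q_{t-s}(\cdot-Z_s)$, where*

$$c_1=c_{\xi_s^2}=1,\qquad c_{\eta_t}=\sqrt\delta,\qquad c_{\xi_s}=\sqrt{\delta/(t-s)} .$$

*Proof.* The first statement is the Markov property. Write $x=Z_s$ and $x'=Z_{s+\delta/2}$, and take all expectations given $\mathcal F_s$.

The case $\zeta=1$ is (3). For $t'\asymp t-s$, Gaussian convolution gives $\|q_{t'}(z-x')\|_2\lesssim q_{t-s}(z-x)$. Cauchy–Schwarz then handles $\xi_s^2$.

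The variable $\eta_t$ is at most an average of terms $|Z_{s'}-Z_t|$, with $s'\in(t-\delta/4,t]$, plus an independent noise term of mean $O(\sqrt\delta)$. For this case use $|z|\,q_{t-s'}(z)\lesssim\sqrt\delta\,q_{t-s'}(z)$ and convolve.

For $\xi_s$, let $t'=t-s-3\delta/4\ge(t-s)/4$. As $\xi_s$ is centred, the weighted law of $Z_{t-\delta/4}$ has density $\mathbb E[\xi_s(p_{t'}(x',z)-p_{t'}(x,z))]$. By (3),

$$|p_{t'}(x',z)-p_{t'}(x,z)|\lesssim\frac{|x'-x|}{\sqrt{t'}}\big(q_{t'}(z-x)+q_{t'}(z-x')\big).$$

Hölder's inequality bounds the density by $C\sqrt{\delta/(t-s)}\,q_{t-s}(z-x)$. The final step, from $Z_{t-\delta/4}$ to $(Z_t,Z_t^\circ)$, is a probability kernel with first marginal $p_{\delta/4}$. It preserves this bound. ∎

**Lemma C.7 (Estimation noise).** *The sum $M=\delta^2\sum_\Pi w^\circ_{st}(\xi_t-\xi_s)$ satisfies $\|M\|_2\lesssim\Lambda\theta^*_{k+1}$.*

*Proof.* First square the sum containing $\xi_t$. Terms with $t_1\ne t_2$ have mean zero. The others contribute $O(\delta\Lambda\Gamma)$, by (7) and Lemma C.4.

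Next square the sum containing $\xi_s$. In each term, apply Lemma C.6 successively between the distinct times among $0,s_1,s_2,t_1,t_2$. Terms with $s_1=s_2$ are $O(B)$ and again contribute $O(\delta\Lambda\Gamma)$.

If $s_1<s_2$, the term is $O(B\delta/\sqrt{l_1l_2})$, where $l_i$ is the distance from $s_i$ to the next of these times. Both distances are at least $\rho\vee\delta$. One of them is at least $\tau_0/2$: this is $l_1$ if $s_2-s_1\ge\tau_0/2$, and $l_2$ otherwise. By Lemma C.4, these terms contribute

$$\lesssim\delta\tau_0^{-1/2}\big(\Lambda J_{1/2}+r^{2k}\tau_0^{-k-1}\big)\lesssim\delta\Lambda\Gamma .$$

The last step uses (5), together with $J_{1/2}\le\Gamma$ for $k\le3$ and $J_{1/2}\lesssim r^3$ for $k=4$. Thus $\mathbb EM^2\lesssim\delta\Lambda\Gamma\asymp(\Lambda\theta^*_{k+1})^2$. ∎

**Lemma C.8 (The true candidate's score).** *There are $c_1,C_1>0$ such that, with probability at least $1-4\alpha'$,*

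$$T(A,A')\ge c_1\theta\,1\{P\not\subset P'\}-C_1\theta_d^* .$$

*Proof.* Work on the event that $Z$ stays in $Q$ and $Z^\circ=\hat Z$ up to time $t_0$. By Lemma C.2,

$$\Lambda T(A,A')=\delta^2\sum_\Pi w^\circ_{st}\big(v^U(Z_s,Z_t)+v^Y(Z_s,Z_t)+\xi_t-\xi_s+O(\sqrt\delta)\big).$$

In the $v^U$ term, replace $\phi(U_t^\circ-U_s^\circ)$ by $\phi(U_t-U_s)$, keeping the factor $K$ unchanged. In the $v^Y$ term, replace $w^\circ_{st}$ by $w(Z_s,Z_t)$.

We have $|v^U|\lesssim|U_t-U_s|$, and $|v^Y|\lesssim r$ wherever $e_{st}\neq0$. By (7), these replacements and the $O(\sqrt\delta)$ term cost at most $C(\eta_s+\eta_t+\sqrt\delta)e_{st}$ per pair. By Lemma C.6, the total cost has expectation

$$\lesssim\sqrt\delta\,\delta^2\sum_\Pi\sqrt{t-s}\,\Big(\frac r{\sqrt{t-s}}\Big)^k\lesssim\Lambda\sqrt{\delta/\tau_0}\lesssim\Lambda\theta^*_{k+1}.$$

On $Q$, the function $v$ increases with slope at least $2\theta/L$ in each $u_i$ with $i\in P\setminus P'$. It does not depend on the other entries of $u$. Hence

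$$\phi(U_t-U_s)\,v^U(Z_s,Z_t)\ge\frac{2\theta}L\,\phi(U_t-U_s)^2\,1\{P\not\subset P'\}.$$

Also $K((Y_t^\circ-Y_s^\circ)/r)\ge1\{|Y_t-Y_s|\le r/2\}$. Apart from the cost just bounded, $\Lambda T(A,A')$ is therefore at least

$$(2\theta/L)\,R\,1\{P\not\subset P'\}+S+M.$$

Lemmas C.3, C.5 and C.7, with Markov's inequality, finish the proof. ∎

### C.3 Large in-degree

**Lemma C.9 (Covariation).** *There are $c_1,C_1>0$ such that, with probability at least $1-2\alpha'$, the following holds. If $i\to j$ is absent, then $|T_{ij}|\le C_1m^{-1/4}$. If it is present, then $|T_{ij}|\ge c_1\theta-C_1m^{-1/4}$.*

*Proof.* On the window $[a,a+3\Delta]$, freeze the coefficients by setting $\tilde Z_t=Z_a+\operatorname{diag}(g(Z_a))(W_t-W_a)$. Then $\|Z_t-\tilde Z_t\|_4\lesssim\Delta$.

Let $E_a=\tilde Z_{a+2\Delta,i}-\tilde Z_{a+\Delta,i}$. Let $F_a$ be the grid average of $v(\tilde Z_t)+\xi_t$ over the last third of the window, minus its grid average over the first third.

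Since $\sqrt\delta\asymp\Delta$, Lemma C.2 shows that $E_a$ and $F_a$ differ from the two factors in $T_{ij}$ by $O(\Delta)$ in $L^4$. Burkholder's inequality gives $\|E_a\|_4+\|F_a\|_4\lesssim\sqrt\Delta$. There are $O(1/\Delta)$ windows, and $E_aF_a$ is $\mathcal F_{a+3\Delta}$-measurable. Orthogonality of martingale differences yields

$$\Big\|T_{ij}-\sum_a\mathbb E[E_aF_a\mid\mathcal F_a]\Big\|_2\lesssim\sqrt\Delta\asymp m^{-1/4}.$$

The terms from the first third are $\mathcal F_{a+\Delta}$-measurable, so they are conditionally orthogonal to $E_a$. So are the centred errors $\xi_t$ from the last third. For $t$ in the last third, Gaussian integration by parts gives

$$\mathbb E[E_a\,v(\tilde Z_t)\mid\mathcal F_a]=\Delta\,g_i(Z_a)^2\,\mathbb E[\partial_iv(\tilde Z_t)\mid\mathcal F_a].$$

This vanishes if the edge is absent. If it is present and $Z_a\in Q/2$, then $\mathbb P(\tilde Z_t\notin Q\mid\mathcal F_a)\lesssim\Delta$. After multiplication by the sign of the edge, the expression is then at least $2\theta\Delta/L^3-C\Delta^2$. Sum over the $\asymp1/\Delta$ windows and apply Markov's inequality. ∎

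### C.4 Proof of Theorem 2

Take $\alpha'=\alpha/(4D3^D)$. With the constants of Lemma C.8 or Lemma C.9, set $\lambda=2C_1\theta_d^*$ and suppose $\theta\ge3C_1\theta_d^*/c_1$.

If $d\ge6$, then $\theta_d^*\asymp m^{-1/4}$. We may enlarge $C_1$ beforehand so that Lemma C.9 holds with $\theta_d^*$ in place of $m^{-1/4}$. A union bound over $(i,j)$ proves the claim.

If $d\le5$, apply Lemma C.8 to every target and every rival. With probability at least $1-\alpha$, each true candidate beats all candidates with a different support. Since $T(A',A)=-T(A,A')$, two candidates cannot beat each other. Algorithm 1 therefore returns the true parent set of every variable. ∎
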